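\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,booktabs,cite}
\newcommand{\T}{\mathsf{T}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cT}{\mathcal{T}}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\begin{document}
\title{Gradient Noise and Decentralization Can Each Turn Polynomial Escape from Saddle-Points into Exponential Delay}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The centroid of a diffusion network follows centralized gradient descent up to two perturbations: gradient noise and network disagreement. For small step-sizes, the first is usually regarded as an aid in escaping saddle-points and the second as negligible. We show that either one alone can increase the running time from polynomial to exponential. We first prove that exact gradient descent trains a two-layer network to near-optimality in polynomial time, from any well-conditioned initialization, for every smooth convex loss with a sign symmetry. We then construct a least-squares problem in this class, with dimension and conditioning polynomial in $n$, on which the stochastic gradient recursion needs $2^n$ iterations, over every network and for every sufficiently small step-size. On the same aggregate cost, heterogeneous agents with \emph{exact} gradients need $2^n$ iterations under every symmetric combination policy other than exact averaging.
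\end{abstract}

\section{Introduction}
\IEEEPARstart{L}{et} $N$ agents, each with a risk $J_k(w)=\E\,Q(w;x_k)$, cooperate to minimize $J(w)=\sum_kp_kJ_k(w)$ by means of the diffusion strategy~\cite{Sayed14}:
\begin{subequations}\label{eq:diffusion}
\begin{align}
\psi_{k,i}&=w_{k,i-1}-\mu\widehat{\nabla J}_k(w_{k,i-1})\\
w_{k,i}&=\sum_{\ell=1}^Na_{\ell k}\psi_{\ell,i}
\end{align}
\end{subequations}
Here $p$ is the Perron vector of $A=[a_{\ell k}]$. The case $N=1$ is stochastic gradient descent (SGD). The analysis of Vlaski and Sayed~\cite{P1,P2} rests on the recursion for the centroid $w_{c,i}=\sum_kp_kw_{k,i}$,
\begin{equation}\label{eq:centroid}
w_{c,i}=w_{c,i-1}-\mu\nabla J(w_{c,i-1})-\mu d_{i-1}-\mu s_i
\end{equation}
where $d_{i-1}=O(\mu)$ is due to disagreement and $s_i$ is zero-mean gradient noise. They obtain polynomial escape from strict saddle-points when $s_i$ excites the directions of negative curvature~\cite[Assumption 7]{P2}.

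Their own example, a two-layer network, does not meet this condition: its sampling noise vanishes at the saddle-point, and an artificial perturbation has to be added~\cite[Sec.~V]{P2}. The failure they exhibit requires a start exactly at the saddle-point, where exact gradient descent fails as well. This leaves a basic question open. Suppose that exact, centralized gradient descent does escape efficiently from a random initialization. Does the unmodified stochastic or decentralized recursion inherit this property once $\mu$ is small? We show that it does not. Each of the two perturbations in~\eqref{eq:centroid} can be the sole cause of an exponential delay.

\subsection{Related Works}
Polynomial escape is known when noise is injected~\cite{Ge15,Jin17} or is assumed to excite the descent directions~\cite{Daneshmand18,Fang19,P2,Speedup}. Without excitation, strict saddle-points are avoided asymptotically by gradient descent~\cite{Lee16} and by stochastic recursions with diminishing step-sizes~\cite{Qiu26}. Du et al.~\cite{Du17} showed that gradient descent can need exponential time, and they anticipated the same for SGD. We borrow from them the idea of a sequence of saddle-points with geometrically growing waiting times. In their result the exact recursion is slow and a perturbation makes it fast. We prove a separation in the opposite direction.

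Some harmful effects of sampling noise are known. It can make a saddle-point attractive if the step-size is large relative to the negative curvature~\cite{Ziyin21,Chen23}, an effect that is removed by reducing the step-size. Rare sequences of samples can also lower the rank of a deep linear network~\cite{Wang23}. For linear networks with aligned and balanced weights, the work~\cite{Corlouer26} concludes that noise does not fundamentally alter the passage from saddle to saddle. On the network side, disagreement is known to cause a bias of order $\mu$~\cite{Yuan16,Versini26}, and it enters the guarantees of~\cite{Lian17,P1,Speedup} only through higher-order terms.

For factorized models, gradient descent has been analyzed under restricted isometry~\cite{Stoger21} and for commuting measurements~\cite{Gunasekar17}, where it is related to mirror descent~\cite{Amid20}. Its tendency to acquire rank greedily is studied in~\cite{Li21}. Our upper bound extends the logarithmic potential behind mirror descent to measurements that do not commute.

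This work makes three contributions, summarized in Table~\ref{tab:results}. First, exact gradient descent is polynomial on a whole class of problems (Theorem~\ref{th:exact}). Second, natural gradient noise makes a member of this class exponentially slow (Theorem~\ref{th:noise}). Third, so does network disagreement, without any noise (Theorem~\ref{th:network}). To our knowledge, no exponential separation of either kind was known in the small step-size regime.

\begin{table}[t]\centering
\caption{Iterations needed to bring the excess risk below one, for the same aggregate cost, initialization and small step-size $\mu\ge2^{-n}$.}\label{tab:results}
\begin{tabular}{@{}llll@{}}\toprule
Gradients&Averaging&Agents&Iterations\\\midrule
exact&exact&any&$\le\mathrm{poly}(n)/\mu$\\
exact&any network&identical&$\le\mathrm{poly}(n)/\mu$\\
\textbf{stochastic}&any network&identical&$\ge2^n/\mu$\\
exact&\textbf{inexact}, symmetric&heterogeneous&$\ge2^n/\mu$\\\bottomrule
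\end{tabular}
\end{table}

\section{Model and Centroid Dynamics}
\subsection{Modeling Conditions}
We write $\|\cdot\|$ for the spectral or Euclidean norm and $\langle\cdot,\cdot\rangle$ for the trace inner product. The notation $O(\cdot)$ hides absolute constants only.

\begin{assumption}[\textbf{Network}]\label{as:network}
The matrix $A$ is non-negative and primitive, its columns add up to one, and $Ap=p$ with $\sum_kp_k=1$. All agents start from the same point.
\end{assumption}
The mixing time $t_A$ is the least $t\ge1$ for which $\max_k\sum_\ell|[A^t]_{\ell k}-p_\ell|\le1/2$.

\begin{assumption}[\textbf{Two-layer model}]\label{as:model}
The parameter is a matrix $W\in\mathbb{R}^{M\times L}$ with $L>M$, and $J_k(W)=\frac12f_k(WW^\T)$ with $f_k$ smooth and convex on the symmetric matrices.
\end{assumption}
We set $f=\sum_kp_kf_k$, $X=WW^\T$, $G=\nabla f(X)$ and $J^o=\min J$, so that $\nabla J(W)=GW$. Our lower bounds concern least squares with a symmetric feature matrix $H$ and a label $\gamma$:
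\begin{equation}\label{eq:loss}
Q(W;\gamma,H)=\tfrac14\big(\gamma-\langle H,WW^\T\rangle\big)^2
\end{equation}
This is overparameterized matrix sensing. It also describes the linear network $\langle H,W_1W_2^\T\rangle$ started from equal layers, since the layers then remain equal. The gradient used by agent $k$ has the form $\widehat G_{k,i}W_{k,i-1}$. In the stochastic case, $\widehat G_{k,i}$ is the average of $(\langle H,X_{k,i-1}\rangle-\gamma)H$ over $N_b\ge1$ fresh samples, independent across agents.

The landscape is benign, by a standard argument~\cite{Journee10}. Choose a unit vector $z$ with $Wz=0$. Then
\begin{equation}\label{eq:curvature}
J(W+t\,vz^\T)=\tfrac12f(X+t^2vv^\T)
\end{equation}
so $\lambda_{\min}(\nabla^2J(W))\le\lambda_{\min}(G)$. A second-order stationary point therefore has $GX=0$ and $G\succeq0$, and is a global minimizer. The gradient noise, however, is orthogonal to every direction $vz^\T$. Thus the excitation condition of~\cite{P2} fails at every strict saddle-point, whatever the data.

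\subsection{Multiplicative Form of the Centroid Recursion}
We will track singular values that are far smaller than $\mu$, so additive bounds on the disagreement are too coarse. We use a relative bound.

\begin{lemma}[\textbf{Relative disagreement}]\label{lem:centroid}
Suppose $\|\widehat G_{k,j}\|\le\beta$ for all $k$ and $j\le i$, and $\mu\beta t_A$ is below a small absolute constant. Then $W_{k,i}=(I+\Delta_{k,i})W_{c,i}$, where $\sum_kp_k\Delta_{k,i}=0$ and $\|\Delta_{k,i}\|=O(\mu\beta t_A)$. Moreover,
\begin{equation}\label{eq:multiplicative}
W_{c,i}=(I-\mu F_i)W_{c,i-1}
\end{equation}
with $F_i=\sum_kp_k\widehat G_{k,i}(I+\Delta_{k,i-1})$.
\end{lemma}
\begin{IEEEproof}Appendix~\ref{ap:centroid}.\end{IEEEproof}

\section{Polynomial Escape Without Perturbations}
\begin{definition}[\textbf{Sign symmetry}]
The function $f$ is sign-symmetric if $f(\Sigma X\Sigma)=f(X)$ for every diagonal matrix $\Sigma$ with diagonal entries $\pm1$.
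\end{definition}
This holds whenever $(\gamma,\Sigma H\Sigma)$ has the same distribution as $(\gamma,H)$. The features need not commute, and the initialization need not respect the symmetry.

\begin{theorem}[\textbf{Exact gradient descent}]\label{th:exact}
Let $f$ be convex and sign-symmetric, and let $\beta,R\ge1$. Suppose that $\nabla f$ is $\beta$-Lipschitz in Frobenius norm, that $\|\nabla f(0)\|_F\le\beta$, and that $J(W)\le J(W_0)$ implies $\|W\|_F\le R$. Let $\sigma>0$ be the $M$-th singular value of $W_0$. If $\mu\beta R^2$ is below a small absolute constant, then $W_i=W_{i-1}-\mu\nabla J(W_{i-1})$ satisfies
\begin{equation}
J(W_i)-J^o=O\left(\frac{MR^2\log(eR/\sigma)}{\mu i}+\mu M\beta^2R^6\right)
\end{equation}
\end{theorem}
\begin{IEEEproof}Appendix~\ref{ap:exact}.\end{IEEEproof}
The reason is that the volume spanned by the \emph{normalized} rows of $W$ cannot decrease, up to discretization error. A row may become very small, but it keeps a direction of its own along which it can grow later. The perturbations in~\eqref{eq:centroid} destroy this property.

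\section{Exponential Delay at Saddle-Points}
\subsection{The Cost Function}
From now on $n$ is a sufficiently large integer. We use $n$ \emph{slow} indices $j=1,\ldots,n$ and, for each $r<n$, a group of \emph{fast} indices $\cI_r=\{(r,j):r<j\le n\}$. Thus $M=n(n+1)/2$. Fix
\begin{gather}
\delta=\frac1{20n},\quad\theta=\frac\delta8,\quad K=n^{10},\quad\Lambda=n^{30},\quad g=\frac1\Lambda\notag\\
\omega=\Lambda^{-10},\quad B=\Lambda/\omega,\quad\eta=B^{-10}
\end{gather}
Define $h_j=X_{jj}/B$, $h_{n+1}=0$ and $\nu_r=r(h_r/\theta-1)$, and let
\begin{align}
\varphi(h)&=\frac12\sum_{j=1}^n(h_j-h_{j+1})^2-h_1+\delta\sum_{j=1}^nh_j\\
f(X)&=\Lambda\varphi(h)+\frac12\sum_{r<n}\sum_{a\in\cI_r}(X_{aa}-\nu_r)^2+\frac12\sum_{a\ne b}X_{ab}^2\label{eq:cost}
\end{align}
The function $\varphi$ is a variant of Nesterov's chain quadratic~\cite{Nesterov04}. The function $f$ is a sign-symmetric quadratic. Its Hessian $\mathcal H$ has eigenvalues between $n^{-O(1)}$ and $2$, and its unconstrained minimizer $X^\star$ satisfies $\|X^\star\|_F\le n^2B$. The gradient is
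\begin{equation}\label{eq:D}
G=X-D
\end{equation}
where $D$ is \emph{diagonal}, with $D_a=\nu_r$ for $a\in\cI_r$ and $D_j=X_{jj}-G_{jj}$ for slow $j$.

The mechanism is as follows. The slow rows have to grow one after another. While $h_r$ is small, the rows in $\cI_r$ decay, and $W$ loses rank up to an exponentially small residual. When $h_r$ passes $\theta$, these rows become unstable. Under exact gradient descent, they grow back along their own directions. A perturbation, however, has seeded them with the directions of the slow rows $r+1,\ldots,n$. They amplify these directions and take them over. Row $r+1$ must then start from the residual, which takes much longer than all the time elapsed so far.

\subsection{Perturbed Trajectories}
\begin{definition}[\textbf{Trajectory}]
A trajectory is a solution on $[0,T]$, $T\le2^n$, of
\begin{equation}\label{eq:flow}
\dot W=-(G+E(t))W,\qquad\|W(0)\|\le\eta
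\end{equation}
with $E$ piecewise continuous and $\|E(t)\|\le\eta$. Let $\tau_r$ be the first time at which $h_r=\theta/(2n)$, with $\tau_r=\infty$ if there is none. Round $r<n$ is \emph{regular} if $\tau_r\le T$ and $\tau_s\ge\tau_{s-1}+n^2/\omega$ for $2\le s\le r$.
\end{definition}

\begin{lemma}[\textbf{A priori bounds}]\label{lem:bounds}
Every trajectory has the following properties.
\begin{enumerate}
\item[(a)] $\Tr X\le n^2B$, $\|G\|\le K$, $f(X)-f(X^\star)\le\Lambda^2/2$, and $|G_{jj}|\le3n\omega$ for slow $j$. Also, $\tau_1\ge1/(8n\omega)$.
\item[(b)] Until $h_r$ first reaches $2\theta$, we have $X_{jj}\le\sqrt\eta$ and $|D_j|\le4n\omega$ for all slow $j>r$.
\item[(c)] For $t\le\tau_n$, we have $J(W)-J^o\ge\Lambda/8$ and $\lambda_{\min}(G)\le-\omega/(2n)$.
\end{enumerate}
\end{lemma}
\begin{IEEEproof}Appendix~\ref{ap:bounds}.\end{IEEEproof}

The two index sets
\begin{align}
\cS_r&=\{1,\ldots,n\}\cup\cI_1\cup\cdots\cup\cI_{r-1}\\
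\cT_r&=\{1,\ldots,r\}\cup\cI_1\cup\cdots\cup\cI_r
\end{align}
have the same size. We will see that the rows in $\cS_r$ carry the rank of $W$ before round $r$. We write $W_{\cS}$ for the rows of $W$ indexed by $\cS$.

\begin{definition}[\textbf{Hand-over}]
Let $t_r^-$ and $t_r^+$ be the first times at which $\nu_r=-g$ and $\nu_r=g$. The \emph{window} of round $r$ is $[t_r^-,t_r^++g/\omega]$. The round has a hand-over if, at some $t^*\in[t_r^+,t_r^++g/\omega]$, there is a matrix $\Theta$ with
\begin{equation}\label{eq:handover}
\|\Theta\|\le1,\qquad\|W_{\cT_r^c}-\Theta W_{\cT_r}\|\le e^{-\tau_r/4}
\end{equation}
\end{definition}

\begin{theorem}[\textbf{Hand-overs cause exponential delay}]\label{th:delay}
If every regular round whose window lies in $[0,T]$ has a hand-over, then $\tau_n=\infty$. Hence Lemma~\ref{lem:bounds}(c) applies on all of $[0,T]$.
\end{theorem}
\begin{IEEEproof}Appendix~\ref{ap:delay}.\end{IEEEproof}

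\section{Main Results}
In this section, $C_0$ and $C\ge2C_0$ are suitable absolute constants, $M=n(n+1)/2$, and the width $L>M$ is arbitrary. The initialization $W_0$ is \emph{any} matrix whose $M$ singular values lie in $[2^{-n},n]$. For $L\ge4M$, a matrix with independent $\mathcal N(0,1/L)$ entries qualifies with probability at least $1-2e^{-L/32}$~\cite{DS01}.

We call the network \emph{stalled} at time $i$ if the centroid and the iterate of every agent satisfy
\begin{equation}\label{eq:stalled}
J(W)-J^o\ge1,\qquad\lambda_{\min}(\nabla^2J(W))\le-n^{-C_0}
\end{equation}
Let $i^o=2^n/\mu$ if $\mu\ge2^{-n}$, and $i^o=2^n$ otherwise.

\begin{theorem}[\textbf{Delay caused by gradient noise}]\label{th:noise}
There is a finitely supported distribution of $(\gamma,H)$, bounded by $n^{C_0}$ and with feature covariance at least $n^{-C_0}I$, with the following property. Let all agents use~\eqref{eq:loss} with this distribution. For every network, every batch size $N_b$ and every $0<\mu\le(nNN_bt_A)^{-C}$:
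\begin{enumerate}
\item[(a)] With exact gradients, every agent satisfies
\begin{equation}\label{eq:fast}
J(W_{k,i})-J^o\le n^{C_0}\Big(\frac1{\mu i}+\mu\Big)
\end{equation}
\item[(b)] With stochastic gradients, with probability at least $1-2^{-n}$, the network is stalled at all times $i\le i^o$.
\end{enumerate}
\end{theorem}
\begin{IEEEproof}Appendix~\ref{ap:noise}.\end{IEEEproof}

The proof applies the principle of~\cite{Ge15,P2} to the column space of $W$. This space follows a subspace iteration of Oja type~\cite{Oja82}, and for that iteration the sampling noise \emph{does} excite the unstable directions. The column space therefore escapes quickly from its own saddle-point, and this escape is the hand-over that stalls the weights.

\begin{theorem}[\textbf{Delay caused by decentralization}]\label{th:network}
Let $A$ be symmetric and different from $\frac1N\mathbf 1\mathbf 1^\T$, so that it has an eigenvalue $\lambda$ with $0<|\lambda|<1$. There are local distributions, with the features of Theorem~\ref{th:noise} and labels bounded by $(nN/|\lambda|)^{C_0}$, whose aggregate cost equals that of Theorem~\ref{th:noise} up to a constant. For every $0<\mu\le(nNt_A/|\lambda|)^{-C}$:
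\begin{enumerate}
\item[(a)] Centralized gradient descent satisfies~\eqref{eq:fast}.
\item[(b)] The diffusion strategy with \emph{exact} local gradients is stalled at all times $i\le i^o$.
\end{enumerate}
\end{theorem}
\begin{IEEEproof}Appendix~\ref{ap:network}.\end{IEEEproof}

Here the disagreement acts as a coupling of order $\mu$ between slow and fast rows. Its role is similar to that of the coupling at an avoided level crossing~\cite{Zener32}.

\section{Discussion}
Theorems~\ref{th:noise} and~\ref{th:network} show that polynomial escape guarantees for exact gradient descent cannot in general be transferred to stochastic or decentralized implementations by reducing the step-size. A further condition, such as the excitation assumed in~\cite{P2}, is needed even with random initialization, a benign landscape, and a fast exact recursion.

These are worst-case statements. The delay is $\exp(\Omega(\sqrt M))$, and the polynomial exponents are very large and have not been optimized. The results do not cover large step-sizes, or batch sizes that are large compared with $\mu^{-1/C}$. We also leave open whether bias-corrected strategies, such as gradient tracking, avoid the delay of Theorem~\ref{th:network}.

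\appendices
\section{Proof of Lemma~\ref{lem:centroid}}\label{ap:centroid}
Set $\Delta_{k,0}=0$ and define
\begin{multline}\label{eq:Delta}
I+\Delta_{k,i}=\sum_\ell a_{\ell k}(I-\mu\widehat G_{\ell,i})\\\times(I+\Delta_{\ell,i-1})(I-\mu F_i)^{-1}
\end{multline}
The identities in the lemma follow by induction from~\eqref{eq:diffusion} and $Ap=p$. As long as all $\|\Delta_{\ell,i-1}\|\le1$, relation~\eqref{eq:Delta} reads $\Delta_{k,i}=\sum_\ell a_{\ell k}\Delta_{\ell,i-1}+O(\mu\beta)$, and the error terms have zero $p$-weighted mean. On arrays with zero mean, a combination step does not increase the largest norm, and $t_A$ steps halve it. The accumulated error is therefore at most $2t_A\cdot O(\mu\beta)$, which closes the induction.

\section{Proof of Theorem~\ref{th:exact}}\label{ap:exact}
On the ball of radius $2R$, $\nabla J$ is $O(\beta R^2)$-Lipschitz. Hence $J(W_i)$ is non-increasing, $\|W_i\|_F\le R$ and $\|G\|_F\le2\beta R^2$. Put $e_\mu=\mu^2\beta^2R^4$.

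Let $w_a$ be row $a$ of $W$. Let $x_a$ and $g_a$ be column $a$ of $X$ and $G$, with the diagonal entry set to zero. If $\Sigma$ flips the sign of coordinate $a$, then $\nabla f(\Sigma X\Sigma)=\Sigma G\Sigma$. Monotonicity and Lipschitz continuity of $\nabla f$, applied to $X$ and $\Sigma X\Sigma$, give
\begin{equation}
g_a^\T x_a\ge0,\qquad\|g_a\|\le\beta\|x_a\|\le\beta R\|w_a\|
\end{equation}
Row $a$ of $GW$ thus has norm at most $3\beta R^2\|w_a\|$. With $q_a=g_a^\T x_a/X_{aa}\ge0$, one step $X\mapsto X^+$ satisfies
\begin{align}
\log X^+_{aa}-\log X_{aa}&=-2\mu(G_{aa}+q_a)+O(e_\mu)\label{eq:logdiag}\\
\log\det X^+-\log\det X&=-2\mu\Tr G+O(e_\mu)
\end{align}
The quantity $\log\det X-\sum_a\log X_{aa}$ is initially at least $-2M\log(R/\sigma)$, and it is never positive by Hadamard's inequality. Summing over the first $i$ steps,
\begin{equation}
\mu\sum_{\rm steps}\sum_aq_a\le M\log(R/\sigma)+O(iMe_\mu)
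\end{equation}
Since $X_{aa}$ starts above $\sigma^2$ and stays below $R^2$, relation~\eqref{eq:logdiag} now gives, for every $a$,
\begin{equation}\label{eq:dual}
-\mu\sum_{\rm steps}G_{aa}\le(M+1)\log(R/\sigma)+O(iMe_\mu)
\end{equation}
From $\Tr X^+=\Tr X-2\mu\langle G,X\rangle+O(R^2e_\mu)$ we also obtain
\begin{equation}\label{eq:primal}
\mu\sum_{\rm steps}\langle G,X\rangle\le R^2/2+O(iR^2e_\mu)
\end{equation}
Averaging a minimizer of $f$ on $\{X\succeq0\}$ over all sign changes yields a diagonal minimizer $X^o$, with $\Tr X^o\le R^2$. By convexity, $f(X)-f(X^o)\le\langle G,X\rangle-\sum_aG_{aa}X^o_{aa}$. Sum this over the steps, and use~\eqref{eq:dual}, \eqref{eq:primal} and the monotonicity of $J(W_i)$.

\section{Proof of Lemma~\ref{lem:bounds}}\label{ap:bounds}
Let $X_{\rm off}$ be the off-diagonal part of $X$, with columns $x_a$. It is also the off-diagonal part of $G$. From~\eqref{eq:flow},
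\begin{equation}\label{eq:diag}
\dot X_{aa}=-2G_{aa}X_{aa}-2\|x_a\|^2+O(\eta\|X\|)
\end{equation}
We have $\partial_1\varphi=h_1-h_2-1+\delta$ and $\partial_j\varphi=2h_j-h_{j-1}-h_{j+1}+\delta$ for $j\ge2$.

\emph{Diagonal entries.} Consider the region where $h_j\le n+1-j$ for slow $j$ and $X_{aa}\le2n^2/\theta$ for fast $a$. In it, $\Tr X\le n^2B$, $|G_{aa}|=O(n^3)$ for fast $a$, and
\begin{equation}\label{eq:slowgrad}
G_{jj}=\omega\big(\partial_j\varphi+O(n^6/\Lambda)\big)
\end{equation}
On the face $h_j=n+1-j$ we have $\partial_j\varphi\ge\delta$. On the face $X_{aa}=2n^2/\theta$ we have $G_{aa}\ge1$. By~\eqref{eq:diag}, the region is never left. In particular, $|G_{jj}|\le3n\omega$.

\emph{Off-diagonal entries.} Let $y=\|X_{\rm off}\|_F$. Then
\begin{equation}
y\dot y\le O(n^3)y^2-2\Tr(X_{\rm off}^2X)+O(\eta n^2B)y
\end{equation}
Choose $a$ with $\|x_a\|^2\ge y^2/M$. If $X_{aa}\ge2My$, then
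\[
\Tr(X_{\rm off}^2X)\ge X_{aa}\|x_a\|^2+\Tr X_{\rm off}^3\ge y^3
\]
Otherwise, we use that row $a$ of $X_{\rm off}W$ has inner product $\|x_a\|^2$ with row $a$ of $W$. This gives
\[
\Tr(X_{\rm off}^2X)=\|X_{\rm off}W\|_F^2\ge\frac{\|x_a\|^4}{X_{aa}}\ge\frac{y^3}{2M^3}
\]
Hence $y=O(n^3M^3)=O(n^9)$ at all times. The bounds on $\|G\|$ and $f$ follow. Inserting $\|x_j\|\le K$ in~\eqref{eq:diag}, we find that whenever $h_j\ge\theta/(4n)$,
\begin{equation}\label{eq:slow}
\dot h_j=-2\omega h_j(\partial_j\varphi+e_j),\qquad|e_j|\le\delta/4
\end{equation}
Before $\tau_1$, relation~\eqref{eq:diag} gives $\dot h_1\le7n\omega\cdot\theta/(2n)$. Hence $\tau_1\ge1/(8n\omega)$, which completes (a).

\emph{Part (b).} Suppose $h_r\le2\theta=\delta/4$ and $X_{jj}\le\sqrt\eta$ for all $j>r$. Then $\partial_j\varphi\ge\delta/2$ for these $j$, and $\dot X_{jj}\le-\omega\delta X_{jj}/2+O(\eta n^2B)$. This is negative at $X_{jj}=\sqrt\eta$.

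\emph{Part (c).} For $t\le\tau_n$ we have $\sum_j\partial_j\varphi=h_n-1+n\delta\le-0.9$. By~\eqref{eq:slowgrad}, some $G_{jj}\le-\omega/(2n)$. Adding $B/2$ to every slow diagonal entry preserves $X\succeq0$. It changes $\Lambda\varphi$ by at most $(-0.45+0.125)\Lambda$ and the rest of $f$ by $O(n^8)$. Hence $J-J^o\ge\Lambda/8$.

\section{Proof of Theorem~\ref{th:delay}}\label{ap:delay}
\subsection{Dominant rows}
Partition the indices into a set $\cS$ (block 1) and its complement (block 2). By~\eqref{eq:D}, the trajectory satisfies $\dot W=(D-E)W-W(W^\T W)$. Let $\Theta$ solve
\begin{equation}\label{eq:riccati}
\dot\Theta=D_2\Theta-\Theta D_1-E_{21}-E_{22}\Theta+\Theta E_{11}+\Theta E_{12}\Theta
\end{equation}
where, in this subsection, $D_1$ and $D_2$ denote the two diagonal blocks of $D$. Direct substitution shows that the residual $Z=W_{\cS^c}-\Theta W_{\cS}$ obeys
\[
\dot Z=(D_2-E_{22}+\Theta E_{12})Z-Z(W^\T W)
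\]
The last term is contractive. Hence, as long as $\|\Theta\|\le3$,
\begin{equation}\label{eq:residual}
\|Z(t)\|\le\|Z(t_0)\|\exp\int_{t_0}^t\Big(\max_{a\notin\cS}D_a+4\eta\Big)
\end{equation}
Suppose in addition that $\cS$ has \emph{gap} $\chi$ on $[t_0,t]$, meaning that $\min_{a\in\cS}D_a-\max_{a\notin\cS}D_a\ge\chi$. If $\|E\|\le\bar e\le\chi/10$ and $\|\Theta(t_0)\|\le1$, then
\begin{equation}\label{eq:graph}
\|\Theta(t)\|\le e^{-\chi(t-t_0)}\|\Theta(t_0)\|+9\bar e/\chi
\end{equation}
Indeed, the first two terms of~\eqref{eq:riccati} contract at rate $\chi$, and the others have norm at most $9\bar e$ while $\|\Theta\|\le2$.

\subsection{The slow coordinates in a regular round}
We claim that if round $r$ is regular, then
\begin{equation}\label{eq:profile}
h_j(t)\ge2\delta(r+2-j)^2,\quad j\le r,\quad t\ge\tau_r+n^2/\omega
\end{equation}
We use induction on $r$. Let $y(t)$ start from $(32n)^{-1/2}$ at $\tau_r$, grow according to $\dot y=\omega\delta y/4$ until it equals $2$, and then stay constant. The growth takes less than $n^2/\omega$. Put $\underline h_j=2\delta(r+y-j)^2$ for $j\le r$. At $\tau_r$ we have $h_r=\underline h_r$, and $h_j\ge\underline h_j$ for $j<r$ by the induction hypothesis.

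Suppose $h_k\ge\underline h_k$ for all $k\le r$, with equality at $j$. For $1<j<r$, we get $\partial_j\varphi\le-3\delta$. For $j=r>1$, we get $\partial_j\varphi\le2\delta(y^2-2y-1)+\delta\le-\delta$. For $j=1$, we get $\partial_1\varphi\le4\delta(n+2)+\delta-1\le-\delta$. By~\eqref{eq:slow}, $\dot h_j\ge\omega\delta\underline h_j$, whereas $\underline h_j$ grows at a relative rate of at most $\omega\delta/2$. The lower bounds therefore persist, which proves~\eqref{eq:profile}.

In particular, in a regular round $r$,
\begin{equation}\label{eq:earlier}
h_j\ge8\delta\ \text{ and }\ \nu_j\ge1\quad\text{for }j<r,\ t\ge\tau_r
\end{equation}
By~\eqref{eq:slow}, $\omega\delta\le\dot h_r/h_r\le6n\omega$ whenever $t\ge\tau_r$ and $h_r\le2\theta$. Thus $h_r$ increases until it reaches $2\theta$, and never falls below that level afterwards. Moreover,
\begin{equation}\label{eq:sweep}
\omega\delta/2\le\dot\nu_r\le9n^2\omega\quad\text{while }|\nu_r|\le1/2
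\end{equation}
The window consequently has length $\ell_r\le81ng/\omega$, so that
\begin{equation}\label{eq:short}
(K+1)\ell_r\le\tau_r/12
\end{equation}
Also, $\nu_r\le1/2$ up to time $t_r^++2g/\omega$. Lemma~\ref{lem:bounds}(b) applies until then.

\subsection{Loss of rank before the window}
Take $\cS=\cS_r$ and $\Theta(0)=0$ in a regular round. On $[0,\tau_r]$, the entries of $D$ outside $\cS_r$ are at most $-r+1/2$, and those inside are at least $-(r-1)-3n\omega$. On $[\tau_r,t_r^-]$, those outside are at most $-g$, and those inside are at least $-3n\omega$ by~\eqref{eq:earlier}. So $\cS_r$ has gap $g/2$ on $[0,t_r^-]$. Relations~\eqref{eq:residual} and~\eqref{eq:graph} give
\begin{equation}\label{eq:budget}
\|Z(t_r^-)\|\le\eta e^{-\tau_r/3},\quad\|\Theta(t_r^-)\|\le\frac{18}g\sup_t\|E(t)\|
\end{equation}
In particular, $W(t_r^-)$ is within $\eta e^{-\tau_r/3}$ of a matrix of rank at most $|\cS_r|$.

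\subsection{Waiting time after a hand-over}
Let round $r$ be regular. If its window extends beyond $T$, then $\tau_n=\infty$ by Lemma~\ref{lem:bounds}(b). Otherwise, start~\eqref{eq:riccati} at $t^*$ with $\cS=\cT_r$ and the matrix in~\eqref{eq:handover}.

As long as $X_{r+1,r+1}\le g/8$, the entries of $D$ are at least $g$ inside $\cT_r$ and at most $g/4$ outside. For $t\le t^*+g/\omega$, we already know that $X_{r+1,r+1}\le\sqrt\eta$. For $t^*+g/\omega\le t\le t^*+\tau_r/(2g)$, relations~\eqref{eq:residual} and~\eqref{eq:graph} give
\begin{align*}
X_{r+1,r+1}^{1/2}&\le\|\Theta\|\|W\|+\|Z\|\\
&\le\big(e^{-g^2/(2\omega)}+18\eta/g\big)n\sqrt B+e^{-\tau_r/12}
\end{align*}
This is smaller than $\sqrt{g/8}$. The level $g/8$ is thus not reached in this interval, and
\begin{equation}
\tau_{r+1}\ge(1+\Lambda/2)\tau_r\ge\tau_r+n^2/\omega
\end{equation}
If $\tau_n$ were finite, all $\tau_r$ would be finite by Lemma~\ref{lem:bounds}(b), and all rounds would be regular by induction. Then $\tau_n\ge(\Lambda/2)^{n-1}\tau_1>2^n\ge T$, a contradiction.

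\section{Proof of Theorem~\ref{th:noise}}\label{ap:noise}
In this appendix and the next, $O_*(\cdot)$ hides factors that are polynomial in $n$, $N$, $N_b$, $t_A$ and, where present, $1/|\lambda|$. By taking $C$ large, any term $O_*(\sqrt\mu)$ can be made smaller than any fixed power of $1/n$.

\subsection{The data}
Take a symmetric matrix with independent uniform signs as coordinates in the standard orthonormal basis, and let $H$ be its image under $\mathcal H^{1/2}$. Then $\|H\|_F\le2M$, and the entries of $H$ above the diagonal are independent and equal to $\pm1/\sqrt2$. Let $\gamma=\langle H,X^\star\rangle+v$, with an independent uniform sign $v$. Then $\frac12\E(\gamma-\langle H,X\rangle)^2$ equals~\eqref{eq:cost} up to a constant.

The distribution in the theorem is that of $(\varrho\gamma,H/\varrho)$, with $\varrho=n/\eta$. Its iterates are $\varrho$ times those for $(\gamma,H)$ started from $W_0/\varrho$. The excess risk is multiplied by $\varrho^2$ and the Hessian of $J$ is unchanged. Part (a) follows from Theorem~\ref{th:exact}, since identical agents with exact gradients all perform gradient descent. For part (b), we may work with $(\gamma,H)$ and assume $\|W_0\|\le\eta$.

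While all agents satisfy $\|W_k\|_F\le2n\sqrt B$, we have $\|\widehat G_{k,i}\|_F\le B^2$. Lemma~\ref{lem:centroid} then gives
\begin{equation}\label{eq:Fnoise}
F_i=\nabla f(X_{c,i-1})+\Xi_i+O_*(\mu)
\end{equation}
where $\Xi_i=\sum_kp_k(\widehat G_{k,i}-\nabla f(X_{k,i-1}))$ is a martingale difference with $\|\Xi_i\|_F\le2B^2$. We set $\Xi_i=0$ after the first exit from this ball.

Let $\varsigma^2=\|p\|^2/N_b\ge1/(NN_b)$. Below, expectations are conditional on the past. If $f(X_{k,i-1})-f(X^\star)\le\Lambda^2$ for all $k$, then
\begin{equation}\label{eq:noiseupper}
\E\|\Xi_i\|_F^2\le4M^2(2\Lambda^2+1)\varsigma^2\le\Lambda^3\varsigma^2
\end{equation}
For unit vectors $u,u'$ with disjoint supports, the label noise alone gives
\begin{equation}\label{eq:noiselower}
\E(u^\T\Xi_iu')^2\ge\varsigma^2\,\E(u^\T Hu')^2=\varsigma^2/2
\end{equation}

\subsection{Construction of a trajectory}
Divide the iterations into blocks of $\lceil\eta^2/\mu\rceil$ steps, each of duration $\bar t\in[\eta^2,2\eta^2]$ in the time scale $t=\mu i$. By the Azuma--Hoeffding inequality and a union bound, with probability at least $1-4^{-n}$ the average of $\Xi_i$ has norm at most $\eta/2$ in every block that meets $[0,2^n]$. We work on this event.

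Consider a block that starts at time $t_q$ with $\Tr X_c\le n^2B$. All agents stay in the ball during the block. Expanding the product over the block gives $\prod(I-\mu F_i)=I-\bar t\,\bar G$, where $\bar G$ differs from the gradient at the start of the block by at most $\eta/2+O(\eta^2B^4)+O_*(\mu)$. Define $\Phi(0)=I$ and
\[
\Phi(t_q+u)=(I-u\bar G)\Phi(t_q),\qquad0\le u\le\bar t
\]
Then $\dot\Phi=-(G+E)\Phi$ with $\|E\|\le\eta$, where $G$ is evaluated at $W(t)=\Phi(t)W_0$. By Lemma~\ref{lem:bounds}(a), the next block also starts with $\Tr X_c\le n^2B$. We obtain a trajectory on $[0,2^n]$ such that
\begin{equation}\label{eq:close}
(I-\mu F_i)\cdots(I-\mu F_1)=(I+\Gamma_i)\Phi(\mu i),\quad\|\Gamma_i\|\le\eta
\end{equation}
Each $W_{k,i}$ thus equals $(I+O(\eta))W(\mu i)$. By Lemma~\ref{lem:bounds}(c) and~\eqref{eq:curvature}, the network is stalled whenever $\mu i\le\min\{\tau_n,2^n\}$.

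If $\mu<2^{-n}$, we are done, since $\tau_n\ge\tau_1\ge1$. Assume now that $\mu\ge2^{-n}$. By Theorem~\ref{th:delay}, it remains to produce the hand-overs.

\subsection{A potential for the column space}
This step does not condition on the preceding event. Fix $r$ and a deterministic time $i_0$, and let $m=|\cT_r|$. Let $\mathcal V_{i_0}$ be a measurably chosen leading $m$-dimensional left singular subspace of $W_{c,i_0}$, and put $\mathcal V_i=(I-\mu F_i)\mathcal V_{i-1}$. At a given time, let $V$ be an orthonormal basis of this space, let $P=I-VV^\T$, and let $U=V_{\cT_r}\in\mathbb{R}^{m\times m}$. Call the time \emph{open} if:
\begin{enumerate}
\item no agent has left the ball, and $f(X_k)-f(X^\star)\le\Lambda^2$ for all $k$;
\item at the centroid, $\cT_r$ has gap $g/2$ and $\|PX_c\|\le\mu$;
\item $\sigma_{\min}(U)^2<3/4$.
\end{enumerate}
Put $\epsilon=2\mu\Lambda^4\varsigma^2$, so that $1/\epsilon=O_*(1/\mu)$ and $4^{-n}\le\epsilon\le1$. Define
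\begin{equation}
\Psi=\log\det(U^\T U+\epsilon I)
\end{equation}
We claim that, from an open time, the increment $\Delta\Psi$ satisfies
\begin{equation}\label{eq:drift}
\E\,\Delta\Psi\ge\mu\alpha,\quad\E(\Delta\Psi)^2\le\mu,\quad|\Delta\Psi|\le1
\end{equation}
with $\alpha=1/(64\Lambda^4)$.

The next space has an orthonormal basis $V-\mu PFV+O_*(\mu^2)$. By~\eqref{eq:D}, \eqref{eq:Fnoise} and $\|PX_c\|\le\mu$, this basis equals $V+\mu P(D-\Xi)V+O_*(\mu^2)$. The $k$-th derivative of $\Psi$ with respect to $U$ is $O_*(\epsilon^{-k/2})$ for $k\le3$.

Write the singular value decomposition as $U=\sum_a\sigma_au_az_a^\T$, and regard $u_a$ as a vector in $\mathbb{R}^M$ supported on $\cT_r$. Put $c_a=\sigma_a^2+\epsilon$ and $y_{ab}=\mu u_a^\T P(D-\Xi)Vz_b$. Taylor expansion gives
\begin{multline}\label{eq:taylor}
\Delta\Psi=\sum_a\frac{2\sigma_ay_{aa}}{c_a}+\sum_{a,b}\frac{\epsilon y_{ab}^2-\sigma_a\sigma_by_{ab}y_{ba}}{c_ac_b}\\+O_*(\mu^{3/2})
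\end{multline}
We have $Vz_a=\sigma_au_a+v_a$, where $v_a$ is supported outside $\cT_r$ and $\|v_a\|^2=1-\sigma_a^2$. Also $Pu_a=(1-\sigma_a^2)u_a-\sigma_av_a$, whose squared norm is $1-\sigma_a^2$. Split $y_{ab}=\bar y_{ab}+\tilde y_{ab}$ into its mean and its noise. Since $D$ is diagonal,
\[
\bar y_{ab}=\mu\big[(1-\sigma_a^2)\sigma_bu_a^\T Du_b-\sigma_av_a^\T Dv_b\big]
\]
Let $\Omega=\sum_a\sigma_a^2(1-\sigma_a^2)/c_a$. By the gap condition, the first sum in~\eqref{eq:taylor} has mean at least $\mu g\Omega$.

Since $|\bar y_{ab}|\le\mu\|D\|(\sigma_a+\sigma_b)$, the products $\bar y_{ab}\bar y_{ba}$ contribute $O_*(\mu^2/\sqrt\epsilon)=O_*(\mu^{3/2})$ to the second sum. For the noise, \eqref{eq:noiseupper} gives
\begin{align*}
\E\sum_{a,b}\frac{\sigma_a\sigma_b|\tilde y_{ab}\tilde y_{ba}|}{c_ac_b}&\le\E\sum_{a,b}\frac{\sigma_a^2\tilde y_{ab}^2}{c_a\epsilon}\\&\le\frac{\mu^2\Lambda^3\varsigma^2}\epsilon\Omega=\frac{\mu g\Omega}2
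\end{align*}
Let $a$ now index the smallest singular value. We have shown that
\begin{equation}
\E\,\Delta\Psi\ge\frac{\mu g\Omega}2+\frac{\epsilon\,\E\tilde y_{aa}^2}{c_a^2}-O_*(\mu^{3/2})
\end{equation}
If $\epsilon\le\sigma_a^2<3/4$, then $\Omega\ge1/8$. If $\sigma_a^2<\epsilon$, then $Pu_a$ and $Vz_a$ are within $O(\sqrt\epsilon)$ of unit vectors with disjoint supports. By~\eqref{eq:noiseupper} and~\eqref{eq:noiselower}, $\E\tilde y_{aa}^2\ge\mu^2\varsigma^2/4$, and the second term is at least $\mu/(32\Lambda^4)$. In both cases, $\E\,\Delta\Psi\ge\mu\alpha$.

Finally, $\Delta\Psi=\sum_a2\sigma_a\tilde y_{aa}/c_a+O_*(\mu)$. This sum is $O_*(\sqrt\mu)$, and its second moment is at most $M\mu^2\Lambda^3\varsigma^2/\epsilon=M\mu g/2$. This proves~\eqref{eq:drift}.

\subsection{The hand-overs}
From an open time, \eqref{eq:drift} implies $\E\,e^{-\alpha\Delta\Psi/2}\le e^{-\mu\alpha^2/4}$. The range of $\Psi$ has length $O(nM)\le1/\alpha$. Hence the probability that the $\lceil g/(2\omega\mu)\rceil$ times starting at $i_0$ are all open is at most
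\[
\exp\big(1-\alpha^2g/(8\omega)\big)=\exp(1-\Lambda/2^{15})
\]
By a union bound over $r<n$ and $i_0\le4^n$, with probability at least $1-4^{-n}$ no such run of open times occurs.

Assume this event together with the earlier one. Consider a regular round with its window in $[0,2^n]$, and take $i_0=\lceil t_r^+/\mu\rceil$. The transition matrix of $\Phi$ over a time $u\ge0$ has norm at most $e^{(K+1)u}$. By~\eqref{eq:budget} and~\eqref{eq:close}, the $(m+1)$-th singular value of $W_{c,i_0}$ is therefore $O(\eta)e^{-\tau_r/3+(K+1)(\mu i_0-t_r^-)}$. Propagating further and using~\eqref{eq:short}, we obtain
\begin{equation}\label{eq:nearspace}
\|PW_{c,i}\|=O(\eta)e^{-\tau_r/4}
\end{equation}
for all $i\ge i_0$ with $\mu i$ in the window. Since $e^{-\tau_r/4}\le2^{-n}\le\mu$, this gives $\|PX_c\|\le\mu$.

On this part of the window, the trajectory has $D_a\ge g$ inside $\cT_r$ and $D_a\le4n\omega$ outside. Together with Lemma~\ref{lem:bounds}(a) and~\eqref{eq:close}, this shows that conditions 1) and 2) hold throughout. So condition 3) fails at some $i$ in the window. At that time, $\mathcal V_i$ is the graph over $\cT_r$ of a matrix of norm at most $1/\sqrt3$, and $(I+\Gamma_i)^{-1}\mathcal V_i$ is the graph of some $\Theta$ with $\|\Theta\|\le1$. By~\eqref{eq:nearspace}, this $\Theta$ satisfies~\eqref{eq:handover} at $t^*=\mu i$. The total failure probability is at most $2\cdot4^{-n}\le2^{-n}$.

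\section{Proof of Theorem~\ref{th:network}}\label{ap:network}
\subsection{The local costs and the induced coupling}
Here $p_k=1/N$. Choose $\xi$ with $A\xi=\lambda\xi$ and $\frac1N\sum_k\xi_k^2=1$. Then $\sum_k\xi_k=0$. Let $\Pi$ be the symmetric matrix with diagonal entries $n$, with ones in the positions linking $(r,j)$ to $j$, and with zeros elsewhere. Its eigenvalues lie in $[n-\sqrt n,n+\sqrt n]$. Put
\begin{equation}
S=\frac{\Pi^{1/2}}{\eta\sqrt{|\lambda|}},\qquad\kappa=\frac{\mu\lambda}{\eta^2|\lambda|(1-\lambda)}
\end{equation}
so that $\mu/(2\eta^2)\le|\kappa|\le\eta^2$. Agent $k$ receives the data of Appendix~\ref{ap:noise} with $X^\star$ replaced by $X^\star-\xi_k\mathcal H^{-1}S$, rescaled in the same way. Before rescaling, $\nabla f_k=\nabla f+\xi_kS$. The aggregate cost is unchanged up to a constant, which gives part (a).

While the iterates are in the ball of Appendix~\ref{ap:noise}, Lemma~\ref{lem:centroid} gives $\Delta_{k,i}=O_*(\mu)$. Expanding~\eqref{eq:Delta} yields
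\[
\Delta_{k,i}=\sum_\ell a_{\ell k}(\Delta_{\ell,i-1}-\mu\xi_\ell S)+O_*(\mu^2)
\]
with errors of zero mean. Hence $\Delta_{k,i}=-\mu(\lambda+\cdots+\lambda^i)\xi_kS+O_*(\mu^2)$. In the average that defines $F_i$, the first-order terms that do not involve $S$ cancel, because $\nabla f$ is affine and $\sum_k\Delta_{k,i-1}=0$. Thus
\begin{equation}
F_i=\nabla f(X_{c,i-1})-\kappa(1-\lambda^{i-1})\Pi+O_*(\mu^2)
\end{equation}
Interpolate the centroid linearly between the times $\mu i$. This adds an error of at most $\mu B^4\le\eta|\kappa|/2$ to the matrix $E$ in~\eqref{eq:flow}. We obtain a trajectory, and Lemma~\ref{lem:bounds}(a) keeps the iterates in the ball. Since $|\lambda|^{t_A}\le1/2$,
\begin{equation}\label{eq:coupling}
\|E(t)\|\le3n|\kappa|,\qquad\|E(t)+\kappa\Pi\|\le\eta|\kappa|\ \text{ for }t\ge1
\end{equation}
As in Appendix~\ref{ap:noise}, it remains to produce the hand-overs when $\mu\ge2^{-n}$. In that case $|\kappa|\ge2^{-n}$.

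\subsection{Passage through the window}
Consider a regular round with its window in $[0,2^n]$. Continue the solution $\Theta$ of~\eqref{eq:riccati} for $\cS_r$ into the window. By~\eqref{eq:budget}, $\|\Theta(t_r^-)\|\le54n|\kappa|/g$. Let $Y$ be the square block of $\Theta$ with rows $\cI_r$ and columns $r+1,\ldots,n$.

Each of the other three blocks of $\Theta$ has gap at least $1/2$ throughout the window. Indeed, $D_a\ge1$ on $\cS_r\cap\cT_r$, $\nu_r\le1/2$, $|D_j|\le4n\omega$ for $j>r$, and $\nu_s\le-1$ for $s>r$. As long as $\|\Theta\|\le3$, these blocks therefore have norm $O(n|\kappa|/g)$. The block of $\Pi$ corresponding to $Y$ is the identity. Hence~\eqref{eq:riccati} and~\eqref{eq:coupling} give
\begin{equation}
\|\dot Y-\nu_rY-\kappa I\|\le2\eta|\kappa|+5n\omega\|Y\|
\end{equation}
Define
\[
\zeta(t)=\exp\int_{t_r^-}^t\nu_r,\qquad q(t)=\int_{t_r^-}^t\frac1\zeta,\qquad u=\zeta q
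\]
so that $\dot u=\nu_ru+1$. We have $5n\omega\ell_r\le405n^2g$, and $q$ is increasing. Gronwall's inequality thus yields
\begin{equation}\label{eq:gronwall}
\Big\|\frac Y{\kappa\zeta}-qI\Big\|\le\frac{108n}g+\frac q{10}
\end{equation}

Let $t_0$ be the time at which $\nu_r=0$. Before $t_0$ we have $\zeta\le1$ and $u\le\ell_r$, so $\|Y\|\le1$. By~\eqref{eq:sweep}, $q(t_0)\ge t_0-t_r^-\ge g/(9n^2\omega)\ge1080n/g$. From $t_0$ on, \eqref{eq:gronwall} therefore implies
\begin{equation}\label{eq:Y}
\|Y-\kappa uI\|\le|\kappa|u/5
\end{equation}
Since $u(t_r^+)\ge1$, we have $u\ge e^{g^2/\omega}>2/|\kappa|$ at the end of the window. Let $t_1>t_0$ be the first time at which $|\kappa|u=2$. By~\eqref{eq:Y}, the condition $\|\Theta\|\le3$ holds up to $t_1$, and $\|Y(t_1)^{-1}\|\le5/8$.

At time $t_1$, solve the rows $\cI_r$ of the identity $W_{\cS_r^c}=\Theta W_{\cS_r}+Z$ for the slow rows $r+1,\ldots,n$, and substitute in the remaining rows. This gives
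\begin{equation}
W_{\cT_r^c}=\Theta'W_{\cT_r}+Z',\quad\|\Theta'\|\le0.7,\quad\|Z'\|\le2\|Z\|
\end{equation}
If $t_1\ge t_r^+$, set $t^*=t_1$. Otherwise, set $t^*=t_r^+$. In the latter case, \eqref{eq:sweep} gives
\[
2/|\kappa|=u(t_1)\le\ell_r\exp\big(\nu_r(t_1)^2/(\omega\delta)\big)
\]
so that $\nu_r(t_1)\ge\sqrt{\omega\delta}$. Hence $\cT_r$ has gap $\sqrt{\omega\delta}/2$ on $[t_1,t^*]$. Propagating $\Theta'$ by~\eqref{eq:riccati} then keeps its norm below one, by~\eqref{eq:graph}.

In both cases, \eqref{eq:residual} shows that the residuals grow at a rate of at most one inside the window. By~\eqref{eq:budget} and~\eqref{eq:short}, the residual at $t^*$ is at most $2\eta e^{-\tau_r/3+\ell_r}\le e^{-\tau_r/4}$. The round has a hand-over, and Theorem~\ref{th:delay} completes the proof.

\end{document}
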